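\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\hat{\mathbb{E}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sle}{\sqsubseteq}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\newtheorem{MyDefinition}{Definition}
\newtheorem{MyLemma}{Lemma}
\newtheorem{MyTheorem}{Theorem}
\newtheorem{MyRemark}{Remark}

\begin{document}
\mainmatter

\title{Nonparametric Unsupervised Classification and Projection Pursuit in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Unsupervised Classification in Polynomial Time}
\institute{}
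\maketitle

\begin{abstract}
Unsupervised classification searches for the labeling of the data that is easiest to classify. The search is NP-hard even for linear classifiers. We prove that it has an additive polynomial-time approximation scheme whenever the data come from a bounded number of classes, each with a spectral gap. The classes may overlap, and they need not be convex or parametric. The algorithm solves the general projection pursuit problem: from unlabeled samples in $\R^d$, and in time $d^{p}$ with $p$ independent of $d$, it lists $r$-dimensional projections so that \emph{every} $r$-dimensional marginal is within Wasserstein distance $\varepsilon$ of a listed one. It therefore finds the global optimum, up to $\varepsilon$, of unsupervised SVM and of any other Lipschitz criterion on $r$ linear features. If the classes are log-concave, or Lipschitz images of log-concave distributions, then $p$ is polynomial in $1/\varepsilon$ and the number of classes. As a consequence, two such classes separated by a margin $\gamma$ are learned without labels in time $d^{\poly(1/\gamma)}$. We show that statistical query algorithms need an exponent that is a power of $1/\gamma$.
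\end{abstract}

\section{Introduction}

A partition of unlabeled data can be judged by how well a classifier trained on it performs. Xu et al.\ \cite{Xu04} turn this principle into unsupervised SVM. Yang and Huang \cite{YH12} apply it to the nearest neighbor and plug-in classifiers, and relate the resulting criteria to low density separation \cite{NBN06} and diffusion maps \cite{CL06}. When the classifier uses a few linear features, the search for the best labeling is a case of projection pursuit \cite{FT74,Huber85}: among all low-dimensional projections of the data, find one whose distribution optimizes a given index. Minimum density hyperplanes \cite{PHT16} are another case.

The main difficulty is to carry out this search in high dimension. Finding the hyperplane of largest margin is NP-hard \cite{Karnin12}. The exact algorithm of \cite{Karnin12} takes time $n^{O(1/\theta^2)}$, where $\theta$ is the margin divided by the radius of the data, so it is exponential in $d$ for standardized data. Even the largest fourth moment of a projection has no polynomial-time constant-factor approximation, under the Exponential Time Hypothesis \cite{Barak12}.

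Efficient algorithms are known for recovering particular planted structures. These include separated Gaussians \cite{BV08} and a slab deleted from a product of identical symmetric log-concave factors \cite{CV23}. Certain separated non-Gaussian mixtures can be clustered in quasi-polynomial time \cite{Bakshi24}. For Poincar\'e, subgaussian and log-concave distributions, sums of squares certify the standard moment bounds up to constant factors \cite{KS17,DHPT24,Sto26}, which suffices to cluster classes whose means are far apart. Recent work on halfspaces and multi-index models under log-concave distributions \cite{Zheng26,DKM26} uses labels. To our knowledge, no polynomial-time algorithm was known to optimize a general projection index, even for one log-concave distribution.

We give such an algorithm under a form of the cluster assumption: there are boundedly many classes, and each has a spectral gap. Nothing is assumed about the separation between classes. Our main result, Theorem~\ref{thm:main}, computes an $\varepsilon$-net of the set of all $r$-dimensional marginals in time polynomial in $d$. Approximation schemes for unsupervised classification follow (Theorem~\ref{thm:criteria}), as does the recovery of classes separated by a possibly curved margin (Theorem~\ref{thm:margin}). For log-concave classes and their Lipschitz images the exponent is polynomial in $1/\varepsilon$. This holds although approximating Lipschitz functions by polynomials under exponential tails can require degree exponential in $1/\varepsilon$ \cite{Lub07}. Theorem~\ref{thm:lower} is the accompanying lower bound.

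The proof rests on a structural fact. The gradient of the characteristic function of the data splits into a part governed by a few quadratic forms, a part of Gaussian width $O(\sqrt{\log d})$, and a small error. The splitting can be computed without knowing the classes. The second part can then be guessed with inverse polynomial probability, and the first can be matched by a random vector.

Several ingredients come from earlier work. Gradients of low complexity were introduced in \cite{CD16,Eldan18}. The guessing step is Talagrand's proof of the dual Sudakov inequality \cite{LT91} read as an algorithm; related uses of nets and of random contractions appear in \cite{BH15,MSS16}. We also use spectral projection as in \cite{VW04}, an energy increment as in \cite{FK99}, and the iterated Poincar\'e inequality of \cite{KS17}. Conditioning on a Gaussian observation follows \cite{Eldan13,KO25,Sto26}, and the Stein kernel is that of \cite{Chat09}.

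Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} proves the approximation scheme and connects it to low density separation and to non-Gaussian component analysis. Section~\ref{sec:conclusion} lists what remains open.

\section{The Model}\label{sec:model}

Let $X\in\R^d$, $d\ge2$, have an unobserved label $Y\in\{1,\dots,Q\}$. Class $i$ has prior $\pi_i$, mean $a_i$ and covariance $\Sigma_i$, and $\E_i$ denotes expectation given $Y=i$. We observe independent copies $X_1,\dots,X_n$ of $X$, and $\En$ denotes the average over the index $l=1,\dots,n$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The letters $C,c$ denote positive absolute constants. The number $r$ of features is fixed, and polynomials written $\poly(\cdot)$ may depend on it. As is customary, we count operations on real numbers and treat convex programs with polynomial-time separation oracles as exactly solvable.

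\subsection*{Criteria for Unsupervised Classification}

For $V\in\R^{d\times r}$ with $|V|\le1$, let $\nu_V$ be the law of $V^\top X$. Let $\cW$ be the $1$-Wasserstein distance. A \emph{criterion} is a function $J(V)=\mathcal J(\nu_V,V^\top V)$ such that
\begin{equation}\label{eq:criterion}
|\mathcal J(\nu,G)-\mathcal J(\nu',G')|\le L\big(\cW(\nu,\nu')+|G-G'|\big),\qquad L\ge1 .
\end{equation}

The training scheme of \cite{Xu04,YH12} produces criteria of this form. It minimizes an expected loss over classifiers and over hypothetical, possibly randomized, labelings $\hat Y$ with constrained class proportions. A coupling of $\nu$ and $\nu'$ transports any labeling of one to the other and preserves the proportions. Hence an $L$-Lipschitz loss gives (\ref{eq:criterion}). For example, unsupervised SVM with regularization $\lambda\le1$ and balance parameter $\beta$ is
\[
J(V)=|V|^2+\inf_{b\in\R,\ \hat Y=\pm1,\ |\E\hat Y|\le\beta}\ \E\big(1-\hat Y(\lambda^{-1/2}V^\top X+b)\big)_+ ,
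\]
with $r=1$ and $L=\lambda^{-1/2}$. Since $J(0)\le1$, the restriction $|V|\le1$ loses nothing. Another example is the pairwise plug-in bound of \cite{YH12} evaluated on smoothed features, $\inf_{\hat Y}\sum_{i\ne j}\int f_if_j/\sum_kf_k$. Here $f_i$ is the part of $\nu_V$ labeled $i$, convolved with a Gaussian kernel of bandwidth $h\le1$, and $L=2/h$.

\subsection*{The Cluster Assumption}

We choose the unit of length so that $|a_i|\le1$ for all $i$, and so that the first of the following assumptions holds. The second is stronger and gives a better running time.

\textbf{(A1)} Each class satisfies the Poincar\'e inequality $\Var_iF(X)\le\E_i|\nabla F(X)|^2$ for smooth $F$.

\textbf{(A2)} Each class is the law of $\Phi(Z)$, where $\Phi$ is $1$-Lipschitz and $Z$ has a log-concave density, in any dimension, that satisfies this Poincar\'e inequality.

Assumption (A1) says that the Fokker--Planck operator of each class has spectral gap at least $1$. By Cheeger's inequality, a gap exists whenever the class contains no cut of small weighted volume relative to the mass it cuts off. Under (A1) we have $\Sigma_i\preceq I$, $\E_iXX^\top\preceq2I$, and $\E_ie^{c|\ip vX|}\le C$ for $|v|\le1$ \cite{BGL14}. The recent solution of the Kannan--Lov\'asz--Simonovits conjecture shows how broad (A2) is. We use it for no other purpose.

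\begin{MyTheorem}\label{thm:kls}
(\cite[Theorem 1.1]{BKL26}; see also \cite{BK26}) An isotropic log-concave distribution satisfies the Poincar\'e inequality with a universal constant.
\end{MyTheorem}

Thus \emph{every} mixture of log-concave densities with priors at least $w$ satisfies (A2), once it is whitened and multiplied by $c\sqrt w$. Assumption (A2) also allows curved and singular classes, such as the outputs of Lipschitz generative models.

\subsection*{Sums of Squares}

For polynomials in $v\in\R^d$, write $P\sle P'$ if $P'-P=s_0+(1-|v|^2)s_1$ with $s_0,s_1$ sums of squares. This implies $P\le P'$ on the unit ball. Below there is a degree parameter $k$, and all certificates have degree $O(k)$, so $\sle$ is a semidefinite constraint of size $d^{O(k)}$.

We use the following standard facts without comment. Nonnegative quadratic forms, univariate polynomials and binary forms are sums of squares, and remain so when polynomials in $v$ are substituted. The relation $\sle$ is preserved by averaging and by multiplication with a sum of squares. If the absolute values of the coefficients of $P$ sum to at most $\delta$, then $\pm P\sle\delta$. We also use \cite[Theorem 4.1]{KS17}: under (A1), $\E_i\ip vX^{2m}\sle C_m$ with $C_m$ depending only on $m$.

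\section{Main Results}\label{sec:main}

We first describe how the marginals depend on the direction of projection. We then turn this description into an algorithm and derive its consequences.

\subsection{The Gradient of the Characteristic Function}

Fix $\Lambda\ge1$ and $0<\delta<1$, and put
\[
h(t)=\cos\Lambda t+\sin\Lambda t,\qquad H(v)=\E h(\ip vX).
\]
The values $H(\pm v)$ determine the characteristic function of $X$ at $\Lambda v$.

\begin{MyDefinition}\label{def:dec}
Let $B_1,\dots,B_Q$ be symmetric $d\times d$ matrices. A $(K,\delta)$-decomposition of a polynomial vector field $g:\R^d\to\R^d$ of degree at most $k$ is an identity
\begin{equation}\label{eq:dec}
g(v)=\sum_{j=1}^Qc_j(v)B_jv+\big(\ip{\psi(v)}{A_s\psi(v)}\big)_{s=1}^d+e(v),
\end{equation}
where $c_j,\psi,e$ are polynomial maps of degree at most $k$, the $A_s$ are symmetric, and
\[
\pm c_j\sle K,\qquad|\psi|^2\sle K,\qquad|e|^2\sle\delta^2,\qquad\sum_sA_s^2\preceq I .
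\]
\end{MyDefinition}

The middle term will be assembled from pieces. A \emph{bilinear term of size $K$} is a field $(\ip{\psi_1(v)}{T_s\psi_2(v)})_s$ with $|\psi_1|^2\sle K$, $|\psi_2|^2\sle K$ and
\begin{equation}\label{eq:rowcol}
\sum_sT_sT_s^\top\preceq I,\qquad\sum_sT_s^\top T_s\preceq I .
\end{equation}
It has the form required in (\ref{eq:dec}), with $\psi=(\psi_1,\psi_2)/\sqrt2$ and $A_s=\left(\begin{smallmatrix}0&T_s\\T_s^\top&0\end{smallmatrix}\right)$. Such terms are added by taking direct sums, and their sizes add.

\begin{MyLemma}\label{lem:sdp}
Given $g$, the $B_j$, $K$ and $\delta$, a $(K,\delta)$-decomposition can be found in time $\poly(Q)d^{O(k)}$ if one exists. Its matrices $A_s$ have order $N\le(d+1)^k$.
\end{MyLemma}
\begin{proof}
Let $z(v)\in\R^N$ list the monomials of degree at most $k$. We search for polynomials $c_j$, a matrix $E$ and symmetric matrices $G,G',\tilde A_s$ with
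\begin{gather*}
g=\sum_jc_jB_jv+(z^\top\tilde A_sz)_s+Ez,\qquad
\begin{pmatrix}G&\tilde A\\\tilde A^\top&I_d\otimes G\end{pmatrix}\succeq0,\\
\pm c_j\sle K,\qquad z^\top Gz\sle K,\qquad E^\top E\preceq G',\qquad z^\top G'z\sle\delta^2,
\end{gather*}
where $\tilde A=(\tilde A_1\ \cdots\ \tilde A_d)$. This is a semidefinite program. A decomposition with $\psi=Rz$ gives a solution with $G=R^\top R$ and $\tilde A_s=R^\top A_sR$. Conversely, the block inequality implies $\tilde A_s=G^{1/2}A_sG^{1/2}$ with $\sum_sA_s^2\preceq I$, and we take $\psi=G^{1/2}z$.
\qed
\end{proof}

The matrices $B_j$ stand in for the unknown class covariances.

\begin{MyLemma}\label{lem:pca}
Under (A1), with $\poly(d,Q)$ samples and time one can compute $B_1,\dots,B_Q$ with $\|B_j\|\le1$ such that the following holds with probability $0.99$. If $K\ge1$ and the polynomials $\alpha_i,\alpha_i'$ satisfy $\alpha_i^2\sle K$ and $\alpha_i'^2\sle K$, then $\sum_i\pi_i(\alpha_i(v)a_i+\alpha'_i(v)\Sigma_iv)$ has a $(CQK,0)$-decomposition.
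\end{MyLemma}
\begin{proof}
Let $S_i=\E_iXX^\top$. For symmetric $M$, (A1) gives $\Var_i(X^\top MX)\le8|M|^2$, so
\[
0\le\E(X^\top MX)^2-\sum_i\pi_i\ip{S_i}M^2\le8|M|^2 .
\]
Estimate the quadratic form $\E(X^\top MX)^2$ to within $|M|^2$, and let $\mathcal S$ be the span of the top $Q$ eigenvectors of the estimate (the whole space, if its dimension is smaller). The remaining eigenvalues are at most $9$. Hence $\sum_i\pi_i\ip{S_i}M^2\le10|M|^2$ for $M\perp\mathcal S$. So $\pi_iS_i$ is within Frobenius distance $\sqrt{10}$ of a matrix in $\mathcal S$, whose operator norm is then at most $6$.

Compute a $2$-approximate barycentric spanner \cite{AK04} of the operator norm unit ball of $\mathcal S$. This is a set $B_1,\dots,B_Q$ in the ball such that every element of the ball is a combination of the $B_j$ with coefficients in $[-2,2]$. Since $\Sigma_i=S_i-a_ia_i^\top$,
\[
\pi_i\Sigma_i=\sum_j\beta_{ij}B_j+R_i,\qquad|\beta_{ij}|\le12,\qquad|R_i|\le5 .
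\]
Take $c_j=\sum_i\beta_{ij}\alpha_i'$. Condition (\ref{eq:rowcol}) holds whenever $\sum_s|T_s|^2\le1$. Therefore $\pi_i\alpha_ia_i$ and $\alpha_i'R_iv$ are bilinear terms of size $CK$.
\qed
\end{proof}

The next lemma is where the spectral gap enters in an essential way.

\begin{MyLemma}\label{lem:gap}
Under (A1) there are $k$ and $K$, depending only on $Q,\Lambda,\delta$, with the following property. With $d^{O_{Q,\Lambda,\delta}(1)}$ samples and time one can compute a field $g$ of degree $k$ such that, with probability $0.98$, $|g-\nabla H|\le\delta$ on the unit ball and $g$ has a $(K,\delta)$-decomposition.
\end{MyLemma}
\begin{proof}
For any $c>0$, polynomials approximate bounded continuous functions in the norm $\sup_t|f(t)|e^{-c|t|}$ \cite{Lub07}. So there is a polynomial $q$, depending only on $\Lambda$ and $\delta$, with $\E(q-h')^2(\ip vX)\le\delta^2/8$ for all $|v|\le1$. Then $g_0(v)=\E[Xq(\ip vX)]$ is within $\delta/2$ of $\nabla H(v)$. Let $g$ be the empirical version of $g_0$. For $n$ as stated, the coefficients are close enough that $|g-g_0|^2\sle\delta^2/4$ with probability $0.99$. It remains to decompose $g_0$ exactly.

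Fix a class $i$. Let $\kappa(\theta)=\log\E_ie^{\ip\theta X}$ and let $\kappa_j=\nabla^j\kappa(0)$ be the cumulant tensors. Comparing powers of $t$ in $\E_i[Xe^{t\ip vX}]=\nabla\kappa(tv)\,\E_ie^{t\ip vX}$ gives
\begin{equation}\label{eq:cumulant}
\E_i[Xq(\ip vX)]=\sum_{j=0}^k\frac{\kappa_{j+1}(\cdot,v^{\otimes j})}{j!}\,\E_iq^{(j)}(\ip vX).
\end{equation}
Lemma~\ref{lem:pca} covers the terms $j=0,1$.

For the others, define the Appell tensors by $e^{\ip\theta x-\kappa(\theta)}=\sum_j\ip{\sA_j(x)}{\theta^{\otimes j}}/j!$. For a symmetric tensor $T$, the polynomial $F=\ip{\sA_j}T$ has $\E_i\nabla^mF=0$ for $m<j$, and $\nabla^jF=j!\,T$. Applying (A1) $j$ times yields $\E_iF^2\le(j!)^2|T|^2$. The tensors $\E_i[\sA_m\otimes\sA_j]$ have generating function $\exp(\kappa(\theta+\theta')-\kappa(\theta)-\kappa(\theta'))$. Hence, for $j\ge1$,
\begin{align*}
\E_i[\sA_1(u)\sA_j(v^{\otimes j})]&=\kappa_{j+1}(u,v^{\otimes j}),\\
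\E_i[\sA_2(u,u')\sA_j(v^{\otimes j})]&=\kappa_{j+2}(u,u',v^{\otimes j})\\
&\quad+\sum_{m=1}^{j-1}\binom jm\kappa_{m+1}(u,v^{\otimes m})\,\kappa_{j-m+1}(u',v^{\otimes(j-m)}).
\end{align*}
By the first identity and Cauchy--Schwarz, $\kappa_{j+1}$ has norm at most $j!$ as a matrix with one index for the rows and $j$ for the columns. In the second identity, use $(u,u')$ for the rows and symmetric $j$-tensors for the columns. The left side has norm at most $2\,j!$. Each summand is a restricted tensor product, of norm at most $\binom jm m!(j-m)!=j!$. So $\kappa_{j+2}$, with two row indices, has norm at most $(j+1)!$.

For $j\ge2$ let $T_s:(\R^d)^{\otimes(j-1)}\to\R^d$ be the $s$th slice of $\kappa_{j+1}/j!$. The two bounds just proved are the two inequalities in (\ref{eq:rowcol}). The $j$th term of (\ref{eq:cumulant}) is therefore bilinear, with $\psi_1=v$ and $\psi_2=v^{\otimes(j-1)}\E_iq^{(j)}(\ip vX)$. By \cite{KS17} its size depends only on $q$.
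\qed
\end{proof}

This argument has two expensive steps: exponential tails force $k$ to be large, and the expansion (\ref{eq:cumulant}) makes $K$ larger still. Under (A2) we avoid both by passing to a nearby random vector with Gaussian tails.

\begin{MyLemma}\label{lem:surrogate}
Assume (A2), fix a class $i$ and let $\sigma\ge1$. Within this class, $X$ can be coupled with a random vector $U$ of mean $a_i$ and covariance $\Sigma_i'$ such that:
\begin{enumerate}
\item $\E_i(X-U)(X-U)^\top=\Sigma_i-\Sigma_i'\preceq\sigma^{-2}I$.
\item $\E_i\ip vU^{2m}\sle(C\sigma^2m)^m$ for $m\ge1$.
\item If $K\ge1$ and $q$ is a polynomial with $\E_i(q'^2+q''^2)(\ip vU)\sle K$, then
\[
\E_i[Uq(\ip vU)]-a_i\,\E_iq(\ip vU)-\Sigma_i'v\,\E_iq'(\ip vU)
\]
is a bilinear term of size $C\sigma^2K$.
\end{enumerate}
\end{MyLemma}
\begin{proof}
We drop the index $i$. Write $X=\Phi(Z)$ and $O=Z+\sigma\Gamma$, with $\Gamma$ an independent standard Gaussian vector. Put
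\[
b(O)=\E[X\mid O],\qquad\tilde U=X-b(O),\qquad U=a+\tilde U .
\]
For bounded $F$, the map $z\mapsto\E F(z+\sigma\Gamma)$ has gradient $\sigma^{-1}\E[\Gamma F(z+\sigma\Gamma)]$, of squared norm at most $\sigma^{-2}\Var(F(O)\mid Z=z)$. The Poincar\'e inequality for $Z$ gives $\Var\E[F(O)\mid Z]\le\sigma^{-2}\Var F(O)$. The adjoint conditional expectation obeys the same bound. So $\Cov b(O)\preceq\sigma^{-2}\Sigma$, which proves item 1.

Given $O$, the vector $Z$ is $\sigma^{-2}$-strongly log-concave. By Caffarelli's theorem \cite{Caf00} it is a $\sigma$-Lipschitz image of a standard Gaussian vector $G$. Thus, given $O$, $\tilde U=\Psi(G)$ with $\Psi$ centered and $\sigma$-Lipschitz. Let $G_\rho$ be a $\rho$-correlated copy of $G$, and put $\tau=\int_0^1\E[D\Psi(G_\rho)\mid G,O]\,D\Psi(G)^\top d\rho$. The Gaussian covariance identity gives, for polynomials $F$,
\begin{equation}\label{eq:stein}
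\E[\tilde UF(U)]=\E[\tau\nabla F(U)],\qquad\|\tau\|\le\sigma^2 .
\end{equation}
In particular $\E\tau=\Sigma'$, and
\[
\E\ip v{\tilde U}^{2m}=(2m-1)\E[v^\top\tau v\,\ip v{\tilde U}^{2m-2}]\sle(2m-1)\sigma^2\,\E\ip v{\tilde U}^{2m-2}.
\]
Induction and $|a|\le1$ prove item 2.

The Jacobian of $b$ is $\sigma^{-2}\Cov(X,Z\mid O)$, which has norm at most $1$. So $\tilde U$ is a $3\sigma$-Lipschitz function of $(Z,\Gamma)$. This pair satisfies the Poincar\'e inequality with constant $1$, and $\Sigma'\preceq I$. Hence $\Var(\tilde U^\top M\tilde U)\le36\sigma^2|M|^2$ for every matrix $M$.

Equip the polynomials $F$ of degree at most $\deg q$ with the Hilbert norm $\|F\|_1^2=\E F(U)^2+\E|\nabla F(U)|^2$, modulo null elements. Define $T_s$ by
\[
\ip w{T_sF}=\E[((\tau-\Sigma')w)_s\,F(U)],\qquad w\in\R^d .
\]
By (\ref{eq:stein}), the field in item 3 is $(\ip v{T_sF_v})_s$, where $F_v(x)=q'(\ip vx)$ and $\|F_v\|_1^2\sle K$. By Cauchy--Schwarz,
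\[
\sum_s\|T_s^\top w\|_1^2\le\E|(\tau-\Sigma')w|^2\le\sigma^4|w|^2 .
\]
Next apply the $s$th coordinate of (\ref{eq:stein}) to $(M\tilde U)_sF(U)$ and sum over $s$. This gives
\[
\E[\ip{\tau-\Sigma'}MF]=\Cov(\tilde U^\top M\tilde U,F)-\E\ip{M\tilde U}{\tau\nabla F}\le7\sigma^2|M|\,\|F\|_1 .
\]
Therefore $\sum_s|T_sF|^2=|\E[(\tau-\Sigma')F]|^2\le49\sigma^4\|F\|_1^2$. So the operators $T_s/(7\sigma^2)$ satisfy (\ref{eq:rowcol}), which proves item 3.
\qed
\end{proof}

The vector $U$ cannot be observed. However, any small perturbation of the sample with certifiably light tails serves equally well, and a convex program finds one.

\begin{MyLemma}\label{lem:fast}
Under (A2), Lemma~\ref{lem:gap} holds with $k$, $K$ and the exponent of $d$ all bounded by $\poly(Q,\Lambda,1/\delta)$.
\end{MyLemma}
\begin{proof}
Put $\sigma=C_1\Lambda^3/\delta$ and $k=\lceil C_2\Lambda^2\sigma^2\rceil$, with $C_1,C_2$ large constants. Let $q$ be the Taylor polynomial of $h'$ at $0$ of degree $k$, and put
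\[
\omega(t)=(3\Lambda t/k)^{2k+2},\qquad\Omega(t)=(1+t^2)\,\omega(t).
\]
Taylor's theorem and $m!\ge(m/e)^m$ give, for all real $t$,
\begin{equation}\label{eq:taylor}
(q-h')^2\le2\Lambda^2\omega,\qquad(q^{(j)})^2\le8\Lambda^6(1+\omega)\quad(j=0,1,2).
\end{equation}
We have $q(t')-q(t)=(t'-t)\int_0^1q'(t_\rho)\,d\rho$ with $t_\rho=t+\rho(t'-t)$. Also $(t'-t)^2\omega(t_\rho)\le4t^2\omega(t)+4t'^2\omega(t')$, an inequality between binary forms. So the following holds with a difference that is a sum of squares:
\begin{equation}\label{eq:lip}
(q(t')-q(t))^2\le8\Lambda^6\big((t'-t)^2+4\Omega(t)+4\Omega(t')\big).
\end{equation}

Couple each $X_l$ with $U_l$ by applying Lemma~\ref{lem:surrogate} in its class. Item 2 and the choice of $k$ give
\[
\E_i\Omega(\ip vU)\sle C\sigma^2k\,(C\Lambda^2\sigma^2/k)^{k+1}\le\sigma^{-2}.
\]
Let $g_0(v)=\E[Uq(\ip vU)]$, and let $g_1$ be its empirical version. With $n=(dk)^{O(k)}$, Chebyshev's inequality for each coefficient shows that, with probability $0.99$, we have $|g_1-g_0|^2\sle\sigma^{-2}$ and $\En U_lU_l^\top\preceq3I$, and the points $x_l=U_l$ satisfy
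\begin{equation}\label{eq:clean}
\En(X_l-x_l)(X_l-x_l)^\top\preceq2\sigma^{-2}I,\qquad\En\,\Omega(\ip v{x_l})\sle2\sigma^{-2}.
\end{equation}

The system (\ref{eq:clean}) is convex in $(x_1,\dots,x_n)$. Indeed, the second constraint says that $\mathcal L[\En\,\Omega(\ip v{x_l})]\le2\sigma^{-2}$ for every linear functional $\mathcal L$ that preserves $\sle$ and has $\mathcal L[1]=1$. Each of these constraints is convex because $\Omega''$ is a sum of squares, and a violated one is found by semidefinite programming. The algorithm computes any solution and returns
\[
g(v)=\En[x_lq(\ip v{x_l})].
\]

Write $t_l=\ip v{U_l}$ and $t_l'=\ip v{x_l}$. We have $\En(x_l-U_l)(x_l-U_l)^\top\preceq8\sigma^{-2}I$ and
\[
g-g_1=\En[(x_l-U_l)q(t_l')]+\En[U_l(q(t_l')-q(t_l))].
\]
By (\ref{eq:taylor}), (\ref{eq:lip}) and (\ref{eq:clean}),
\[
|g-g_1|^2\sle16\sigma^{-2}\,\En q(t_l')^2+6\,\En(q(t'_l)-q(t_l))^2\sle C\Lambda^6\sigma^{-2}.
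\]
Hence $|g-g_0|^2\sle C\Lambda^6\sigma^{-2}$. To compare $g_0$ with $\nabla H=\E[Xh'(\ip vX)]$, replace $q$ by $h'$ using (\ref{eq:taylor}), and then $U$ by $X$ using item 1. This gives $|g_0-\nabla H|\le C\Lambda^2/\sigma$ on the unit ball.

Finally, (\ref{eq:taylor}) allows us to apply item 3 with $K=C\Lambda^6$. Put $\alpha_i=\E_iq(\ip vU)$ and $\alpha_i'=\E_iq'(\ip vU)$. Then $g_0$ is the sum of $Q$ bilinear terms of size $C\sigma^2\Lambda^6$, the field of Lemma~\ref{lem:pca}, and $e_0=\sum_i\pi_i\alpha_i'(\Sigma'_i-\Sigma_i)v$. By item 1, $|e_0|^2\sle C\Lambda^6\sigma^{-4}$. Taking $e=e_0+g-g_0$ and $C_1$ large completes the proof.
\qed
\end{proof}

\subsection{Unsupervised Classification By Projection Pursuit}

Put $A(u)=\sum_su_sA_s$. The preceding lemmas compute matrices $B_j$ and $A_s$ such that
\begin{equation}\label{eq:key}
|\ip{\nabla H(v)}u|\le K\sum_{j=1}^Q|u^\top B_jv|+K\|A(u)\|+2\delta|u|\qquad(|v|\le1,\ u\in\R^d).
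\end{equation}
Since $\sum_sA_s^2\preceq I$, the bound for Gaussian matrix series \cite{Tropp12} gives
\begin{equation}\label{eq:width}
\E\|A(\Gamma)\|\le\sqrt{2\log2N}
\end{equation}
for a standard Gaussian $\Gamma\in\R^d$. The search uses only these two inequalities.

\begin{MyLemma}\label{lem:round}
Assume (\ref{eq:key}) with $K\ge1$. There is a randomized procedure, running in time $\poly(d,N)e^{\poly(Q,K,1/\delta)}$, with the following property. For each fixed $V$ with $|V|\le1$, with probability at least $(2N)^{-\poly(Q,K,1/\delta)}$ its output $V'$ satisfies
\[
|V'^\top V'-V^\top V|\le\delta,\qquad|H(V'\xi)-H(V\xi)|\le3\delta\quad\text{for all }\xi\in\R^r,\ |\xi|\le\tfrac14 .
\]
\end{MyLemma}
\begin{proof}
In this proof $\lesssim$ hides factors polynomial in $Q$ and $r$. The parameter $\alpha<1$ is chosen at the end. Put $B_0=I$ and $\sB(M,M')=(M^\top B_jM')_{j=0}^Q$, so that $|\sB(M,M')|\lesssim|M||M'|$.

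Let $\Theta$ be an $\alpha$-net of the unit sphere of $\R^{(Q+1)r^2}$, with $|\Theta|\le(3/\alpha)^{(Q+1)r^2}$. Put $m=\lceil\alpha^{-2}\log2N\rceil$. For $\theta\in\Theta$, let $P_\theta$ project onto the top $m$ eigenvectors of the quadratic form $M\mapsto\ip\theta{\sB(M,M)}$ on $\R^{d\times r}$, and let $\lambda_\theta$ be its $m$th largest eigenvalue. If $m>dr$, put $P_\theta=I$ and $\lambda_\theta=0$. For $M$ with columns $M_{(1)},\dots,M_{(r)}$, define the seminorm
\[
\|M\|_*=\sum_{j=1}^r\|A(M_{(j)})\|+\max_{\theta\in\Theta}|P_\theta M| .
\]

\emph{Step 1: guess $V$ in the seminorm.} For a standard Gaussian $\Gamma\in\R^{d\times r}$, (\ref{eq:width}) and Gaussian concentration give
\[
\E\|\Gamma\|_*\le\ell:=r\sqrt{2\log2N}+\sqrt m+\sqrt{2\log|\Theta|}.
\]
Draw $y=\alpha\Gamma/(2\ell)$. Then $\|y\|_*\le\alpha$ with probability at least $1/2$. Translating a symmetric set by $x$ multiplies its standard Gaussian measure by at least $e^{-|x|^2/2}$. Hence
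\[
P(\|y-V\|_*\le\alpha)\ge\tfrac12e^{-2\ell^2/\alpha^2}\ge(2N)^{-\poly(Q,1/\alpha)}.
\]
On this event the convex set $\cK_0=\{M:|M|\le1,\ \|M-y\|_*\le\alpha\}$ contains $V$.

\emph{Step 2: remove the cross terms.} Given $\cK_t\ni V$, let $M_t$ be its point of least Frobenius norm. Guess, uniformly from an $\alpha$-net, a point $z_t$ with $|\sB(M_t,V)-z_t|\le\alpha$, and put
\[
\cK_{t+1}=\{M\in\cK_t:|\sB(M_t,M)-z_t|\le\alpha\}.
\]
By convexity, $|M-M_t|^2\le|M|^2-|M_t|^2$ for $M\in\cK_t$. So $|M_{t+1}-M_t|\le\alpha$ for some $t\le\alpha^{-2}$. Stop there, and put $M=M_{t+1}$ and $W=V-M$. Since $V$ and $M$ both lie in $\cK_{t+1}$,
\begin{equation}\label{eq:W}
|W|\le1,\qquad\|W\|_*\le2\alpha,\qquad|\sB(M,W)|\lesssim\alpha .
\end{equation}

\emph{Step 3: replace $W$ by a random matrix.} Let $\mathcal R$ be the set of values $\E\,\sB(\Xi,\Xi)$, where $\Xi\in\R^{d\times r}$ is a centered Gaussian whose covariance $S$ satisfies $S\preceq I/m$ and $\tr S\le1$. This set is convex and compact. Taking $S=P_\theta/m$ or $S=0$ shows that its support function at $\theta\in\Theta$ is at least $\max(\lambda_\theta,0)$. On the other hand, (\ref{eq:W}) gives
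\[
\ip\theta{\sB(W,W)}-\max(\lambda_\theta,0)\lesssim|P_\theta W|^2\le4\alpha^2 .
\]
As $\Theta$ is an $\alpha$-net, $\dist(\sB(W,W),\mathcal R)\lesssim\alpha$. Guess $\sB(W,W)$ to within $\alpha$, compute the covariance $S$ of a nearest point of $\mathcal R$, draw $\Xi$, and output $V'=M+\Xi$.

Each entry of $\sB(\Xi,\Xi)$, $\sB(M,\Xi)$ and $\sB(W,\Xi)$ has variance at most $2/m\lesssim\alpha^2$. By (\ref{eq:width}) and $S\preceq I/m$, we have $\E\|A(\Xi_{(j)})\|\le\sqrt2\alpha$. So with probability at least $1/2$, $|\Xi|\le2$ and
\begin{equation}\label{eq:Xi}
|\sB(\Xi,\Xi)-\sB(W,W)|+|\sB(M,\Xi)|+|\sB(W,\Xi)|+\sum_j\|A(\Xi_{(j)})\|\lesssim\alpha .
\end{equation}

\emph{Step 4: interpolate.} The path $V_t=M+W\cos t+\Xi\sin t$, $0\le t\le\pi/2$, joins $V$ to $V'$. It satisfies $|V_t|\le4$ and $|\dot V_t|\le3$. Apart from cross terms,
\[
\sB(\dot V_t,V_t)=\big(\sB(\Xi,\Xi)-\sB(W,W)\big)\sin t\cos t .
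\]
So (\ref{eq:W}) and (\ref{eq:Xi}) give $|\sB(\dot V_t,V_t)|\lesssim\alpha$, and also $\|A(\dot V_t\xi)\|\lesssim\alpha$ for $|\xi|\le1/4$. The component $j=0$ shows that $|V'^\top V'-V^\top V|\lesssim\alpha$. By (\ref{eq:key}),
\[
\Big|\frac d{dt}H(V_t\xi)\Big|-\frac32\delta\lesssim K\alpha .
\]
Taking $\alpha=\delta/(K\poly(Q))$ proves both claims. The guesses in Steps 2 and 3 are all correct with probability at least $e^{-\poly(Q,1/\alpha)}$.
\qed
\end{proof}

\begin{MyTheorem}\label{thm:main}
Assume (A1) and let $0<\varepsilon\le1/2$. There are $p=p(Q,r,\varepsilon)$ and an algorithm that uses $d^{p}$ unlabeled samples and time and outputs a list of matrices in the unit ball of $\R^{d\times r}$. With probability at least $0.95$, for every $V$ with $|V|\le1$ the list contains a $V'$ with
\[
\cW(\nu_V,\nu_{V'})\le\varepsilon,\qquad|V^\top V-V'^\top V'|\le\varepsilon .
\]
Under (A2), $p\le\poly(Q,1/\varepsilon)$.
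\end{MyTheorem}
\begin{proof}
It suffices to achieve error $O_r(\varepsilon)$ for small $\varepsilon$. Put $\Lambda=\varepsilon^{-2}$ and $\delta=\varepsilon^{2r+2}$. Lemma~\ref{lem:sdp}, applied to the field of Lemma~\ref{lem:gap} or Lemma~\ref{lem:fast}, gives (\ref{eq:key}) with probability $0.98$.

Suppose Lemma~\ref{lem:round} succeeds for $V$. Then $\nu_V$ and $\nu_{V'}$ have second moments at most $4$, and their characteristic functions differ by at most $6\delta$ on the ball of radius $\Lambda/4$. Convolve both laws with $N(0,\varepsilon^2I_r)$, which moves them by $O_r(\varepsilon)$. By Fourier inversion, the resulting densities satisfy
\[
\sup|f-f'|\le O_r(\delta\varepsilon^{-r})+\int_{|\xi|>\Lambda/4}e^{-\varepsilon^2|\xi|^2/2}d\xi=O_r(\varepsilon^{r+2}).
\]
Their Wasserstein distance is at most $\int|z|\,|f-f'|\,dz$. Splitting this integral at $|z|=1/\varepsilon$ bounds it by $O_r(\varepsilon)$. Dividing $V'$ by $\max(1,|V'|)$ costs another $O_r(\varepsilon)$.

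The maps $V\mapsto\nu_V$ and $V\mapsto V^\top V$ are $2$-Lipschitz on the unit ball. So it is enough to succeed for each point of an $\varepsilon$-net of the ball, which has at most $(3/\varepsilon)^{dr}$ points. By a union bound, $Cdr\log(3/\varepsilon)\,(2N)^{\poly(Q,K,1/\delta)}$ independent runs achieve this with probability $0.99$. Since $N\le(d+1)^k$, the bounds on $p$ follow.
\qed
\end{proof}

\begin{MyTheorem}\label{thm:criteria}
Assume (A1), and let $J$ be a criterion satisfying (\ref{eq:criterion}). With $d^{p}$ unlabeled samples, time and evaluations of $\mathcal J$, where $p=p(Q,r,L/\varepsilon)$, one can find $\hat V$ with $|\hat V|\le1$ such that, with probability at least $0.9$,
\[
J(\hat V)\le\inf_{|V|\le1}J(V)+\varepsilon .
\]
The evaluations are at laws on $\R^r$ supported on $\poly(L/\varepsilon)$ points. Under (A2), $p\le\poly(Q,L/\varepsilon)$.
\end{MyTheorem}
\begin{proof}
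Apply Theorem~\ref{thm:main} with accuracy $\varepsilon'=\varepsilon/(4L)$. For each listed $V'$, project a fresh sample and round it to a fixed grid of $\poly(1/\varepsilon')$ points. By the bound on second moments and Hoeffding's inequality, with probability $0.95$ all these empirical laws are within $\varepsilon'$ of the corresponding $\nu_{V'}$. Return the matrix with the least estimated value. The loss is at most $2L\varepsilon'$ from the list and $2L\varepsilon'$ from estimation.
\qed
\end{proof}

\begin{MyRemark}
The marginals have uniformly exponential tails, so closeness in $\cW$ implies closeness of each fixed moment. For isotropic log-concave $X$ and fixed $m$ and $\varepsilon$, Theorem~\ref{thm:main} therefore approximates $\max_{|v|=1}\E\ip vX^{2m}$ within a factor $1+\varepsilon$ in polynomial time, and finds a direction that attains this value. The certificates of \cite{KS17,Sto26} determine the maximum up to a factor depending on $m$.
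\end{MyRemark}

\subsection{Connection to Low Density Separation}

Low density separation \cite{NBN06} asks for class boundaries with little mass near them. Under (A1) such a boundary cannot cut through a class, so finding one recovers the labels. The misclassification error $R(F)$ of a classifier $F$ is $P(F(X)\ne Y)$, minimized over renamings of the labels.

\begin{MyTheorem}\label{thm:margin}
Assume (A1) and $\pi_i\ge w$ for all $i$. Let $0<\gamma\le1$ and $0<\eta\le cw\gamma^2$. Suppose there are $V$ with $|V|\le1$ and sets $D_1,\dots,D_Q\subset\R^r$ at mutual distance at least $\gamma$ such that $P(V^\top X\notin D_Y)\le\eta$. Then with $d^{p}$ unlabeled samples and time, where $p=p(Q,r,\gamma,\eta)$, one can compute a classifier $F$ such that
\[
R(F)\le C\eta/\gamma^2
\]
with probability at least $0.9$. Under (A2), $p\le\poly(Q,1/\gamma,1/\eta)$.
\end{MyTheorem}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\varepsilon=\eta\gamma/16$. Cover the ball of radius $\sqrt{2/\eta}$ in $\R^r$ by grid cells of diameter at most $\gamma/16$. Search for a listed $V'$ and unions of cells $D_1',\dots,D'_Q$, at mutual distance at least $\gamma/2$, with two properties: each has $\nu_{V'}$-mass at least $w/2$, and together they miss mass at most $4\eta$. All masses are estimated to within $\eta$ on a fresh sample. There are $e^{\poly(Q,1/\gamma,1/\eta)}$ choices of unions.

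A solution exists. For the $V'$ that approximates $V$, an optimal coupling moves mass at most $\eta$ farther than $\gamma/16$, and mass at most $\eta$ lies outside the grid. So the cells within distance $\gamma/16$ of $D_j$ form a valid $D'_j$.

Now take any solution. Its sets have true masses at least $w/3$. If $\eta_i$ is the fraction of class $i$ that they miss, then $\sum_i\pi_i\eta_i\le5\eta$. Truncate the functions $2-12\dist(\cdot,D'_j)/\gamma$ to $[0,1]$ and mollify them. Their supports are disjoint, so we obtain a smooth $\chi:\R^r\to\R^Q$ with $|\nabla\chi|\le C/\gamma$ that equals the $j$th basis vector near $D'_j$. By (A1), the total variance of $\chi(V'^\top X)$ in class $i$ is at most $C\eta_i/\gamma^2$.

This variance is at least the probability that two independent points of the class fall in different sets $D'_j$. If $p_i$ is the largest fraction of class $i$ in one set, that probability is at least $(1-\eta_i)(1-\eta_i-p_i)\ge1-2\eta_i-p_i$. Hence
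\[
\sum_i\pi_i(1-p_i)\le C\eta/\gamma^2<w/3 .
\]
Assign each class to a set that contains a fraction $p_i$ of it. Every set receives a class, since otherwise its mass would be less than $w/3$. So the assignment is a bijection. Let $F(x)$ be the index of the set nearest to $V'^\top x$. Then $R(F)\le\sum_i\pi_i(1-p_i)$.
\qed
\end{proof}

Consider the model of Cao and Vempala \cite{CV23}: a slab is deleted from a log-concave distribution, and the slab and its two sides each have mass at least $\epsilon$. The sides are log-concave classes. After the normalization of Section~\ref{sec:model}, their margin is at least $c\epsilon^{C}$, and $\eta$ may be taken as small as we like. Theorem~\ref{thm:margin} then learns the two classes to error $\epsilon$ in time $d^{\poly(1/\epsilon)}$, for \emph{every} log-concave distribution. The algorithm of \cite{CV23} takes time $\poly(d,1/\epsilon)$, but it requires an affine image of a product of identical symmetric factors. The next result indicates that this speed does not extend to the general case.

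\subsection{Connection to Non-Gaussian Component Analysis}

A statistical query algorithm sees the distribution of $X$ only through the expectations of functions $\R^d\to[-1,1]$ of its choice, each reported up to a tolerance. We use the hidden direction method of Diakonikolas, Kane and Stewart \cite{DKS17}. The point is that a margin can be hidden from the low moments without losing log-concavity.

\begin{MyTheorem}\label{thm:lower}
Let $\gamma\le c$, and let $d$ be sufficiently large in terms of $\gamma$. Consider the distributions that satisfy (A2) and arise from a strongly log-concave density by deleting a slab of width $\gamma$, with the two sides as classes and both priors at least $1/3$. Suppose a statistical query algorithm achieves $R(F)\le0.4$ with probability $1/2$ on each of them. Then it makes more than $2^{d^{1/4}}$ queries, or uses a tolerance below $d^{-c\gamma^{-1/12}}$.
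\end{MyTheorem}
\begin{proof}
Let $m=\lfloor(c_0/\gamma)^{1/12}\rfloor$ with $c_0$ small. Let $\varphi$ be the standard normal density, $\zeta(t)=(1-t^2)_+^3$ and $I_\gamma=\{\gamma\le|t|\le1\}$. Suprema are taken over $[-1,1]$.

By Markov's inequality for polynomials, a polynomial $q$ of degree at most $m$ has $|q|\ge\frac12\sup|q|$ on a subinterval of length $1/(2m^2)$. Hence $\sup q^2\le Cm^8\int q^2\zeta$. Since $\gamma m^8$ is small, also $\sup q^2\le2Cm^8\int_{I_\gamma}q^2\zeta$. Let $q_0$ be the polynomial of degree at most $m$ such that
\[
\int_{I_\gamma}q_0\,q\,\zeta=\int_{-\gamma}^{\gamma}q\,\varphi\qquad\text{for all $q$ of degree at most $m$}.
\]
Taking $q=q_0$ gives $\sup|q_0|\le C\gamma m^8$. Two more applications of Markov's inequality bound the $C^2$ norm of $q_0\zeta$ by $C\gamma m^{12}\le Cc_0$. So $f=\varphi+q_0\zeta$ satisfies $|f/\varphi-1|\le0.01$ and $(-\log f)''\ge1/2$. By construction, $f\mathbf 1_{\{|t|\ge\gamma\}}$ is a probability density whose first $m$ moments are those of $\varphi$.

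For a unit vector $u$, let $P_u$ have this density along $u$ and be independently standard Gaussian on $u^\perp$. The label is $s_u(x)=\operatorname{sign}\ip ux$. After scaling by $1/2$, $P_u$ belongs to the family in the statement, because strong log-concavity implies the Poincar\'e inequality \cite{BGL14}.

Let $1+\rho_u$ be the density of $P_u$ relative to $N(0,I)$. In Gaussian $L^2$ we have $\|\rho_u\|\le0.05$, and the Hermite expansion gives $|\ip{\rho_u}{\rho_{u'}}|\le|\ip u{u'}|^{m+1}$. Random sampling provides $2^{cd^{1/3}}$ unit vectors whose pairwise inner products are at most $d^{-1/3}$ in absolute value. Put $\tau=d^{-m/6}$. If a query $G$ has $|\ip G{\rho_u}|>\tau$ for $s$ of these vectors, Cauchy--Schwarz gives
\[
s^2\tau^2\le s+s^2d^{-(m+1)/3},
\]
so $s\le2/\tau^2$.

Fix the random bits of an algorithm that makes at most $2^{d^{1/4}}$ queries of tolerance at least $\tau$, and answer each query as under $N(0,I)$. These answers are valid for all but a vanishing fraction of the $u$. The resulting classifier $F:\R^d\to\{\pm1\}$ does not depend on $u$. The functions $s_u$ have pairwise Gaussian correlations at most $d^{-1/3}$, so the same count gives $|\ip F{s_u}|\le0.1$ for all but $200$ vectors. For the remaining vectors, $|\E_{P_u}Fs_u|\le0.15$ and $R(F)>0.4$. Averaging over the random bits finishes the proof.
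\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A spectral gap within each class makes unsupervised classification on finitely many linear features solvable, to any fixed additive accuracy, in time polynomial in the dimension. The same algorithm solves projection pursuit for every Lipschitz index. For Lipschitz images of log-concave distributions the exponent is polynomial in the inverse accuracy, and the statistical query bound is evidence that a power of this kind is unavoidable.

The exponents are too large for practical use, and the powers in the upper and lower bounds do not match. We also do not know whether (A1) alone permits an exponent polynomial in $1/\varepsilon$.

\end{document}
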